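# THE NUMBER OF ACTIVE NODES AND THE GOAL ERROR IN STATE CONSTRAINED OPTIMAL CONTROL ON RANDOMLY TRIANGULATED GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state constrained Poisson control problem on the unit square is discretized by linear finite elements on a uniform grid of width $h$ with $N$ nodes. The diagonal of each cell is flipped independently with a fixed probability in $(0,1)$. The data are assumed smooth, the state bound positive on the boundary, and the optimal control in $H^{1+\gamma}$ for some $\gamma>0$. Two results are shown to hold with high probability. The first concerns any square in the interior of the active set on which the multiplier density is positive and the Laplacian of the bound does not vanish. There the number of active nodes has the exact order $\sqrt{N\log N}$, and the control error has the exact order $h|\log h|^{-1/2}$. With parallel diagonals, all nodes of the same square are active. The second result needs no assumption on the shape of the active set. The optimal value is overestimated by $c_*h^2\log\log(1/h)+O(h^2)$, with an explicit $c_*\ge0$ that does not depend on the flip probability. The primal-dual mismatch in complementarity accounts for half of the leading term.

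**AMS subject classifications.** 49M25, 65K15, 65N30, 60G70

**Key words.** pointwise state constraints, discrete active set, goal error, primal-dual mismatch, random triangulation

## 1. Introduction

We ask how many nodal constraints are active in a finite element discretization of a state constrained control problem, and what this means for the error in the objective. On $\Omega=(0,1)^2$ with boundary $\Gamma$, consider

$$
\left\{\begin{array}{ll}
\text{minimize}& J(y,u)=\frac12\|y-z\|_{0,\Omega}^2+\frac\alpha2\|u\|_{0,\Omega}^2\quad\text{over }H_0^1(\Omega)\times L^2(\Omega),\\
\text{subject to}& -\Delta y=u+f\quad\text{and}\quad y\le b\quad\text{in }\Omega,
\end{array}\right.\tag{P}
$$

where

$$\alpha>0,\qquad z\in C(\bar\Omega),\qquad f\in C^2(\bar\Omega),\qquad b\in C^4(\bar\Omega),\qquad b|_\Gamma>0.\tag{1.1}$$

Let $(y^*,u^*)$ be the solution and $J^*$ the optimal value. By [6], there is a measure $\lambda^*\ge0$, supported in the active set $\mathcal A^*=\{y^*=b\}$, such that $u^*|_\Gamma=0$ and

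$$\alpha(\nabla u^*,\nabla v)+(y^*-z,v)+\langle\lambda^*,v\rangle=0\tag{1.2}$$

for all Lipschitz functions $v$ vanishing on $\Gamma$. In the interior of $\mathcal A^*$ the multiplier has the density $\mu^*=z-b-\alpha\Delta^2b-\alpha\Delta f$. Throughout we assume (1.1) and

$$u^*\in H^{1+\gamma}(\Omega)\quad\text{for some }\gamma\in(0,1).\tag{H}$$

This holds in the regular case of [3, 13], where $u^*\in H^1(\Omega)$ is piecewise $H^2$. It also holds if $\lambda^*$ has an $L^2$ density on a Lipschitz curve.

Let $V_h\subset H_0^1(\Omega)$ be a space of linear finite elements. The discrete problem minimizes $J$ over $V_h\times V_h$, subject to the Galerkin state equation and to $y_h(a)\le b(a)$ at all nodes $a$. The data are integrated exactly. We denote the solution by $(y_h^*,u_h^*)$, the value by $J_h^*$, the set of active nodes by $A_h^*$, and the multiplier by $\lambda_h^*=\sum_a\kappa_a\delta_a$.

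Hintermüller and Hoppe [13] represent $J^*-J_h^*$ by weighted residuals and the *primal-dual mismatch*

$$\psi_h=\tfrac12\big(\langle\lambda^*,y_h^*-b\rangle+\langle\lambda_h^*,b-y^*\rangle\big).\tag{1.3}$$

They evaluate $\psi_h$ on the four intersections of the continuous and discrete active and inactive sets. Related estimators appear in [2, 11]. Under strict complementarity one might expect the two active sets to differ only near the free boundary, and $\psi_h$ to be a minor correction. We show that both expectations fail on the simplest irregular meshes.

Divide $\Omega$ into square cells $Q$ of side $h$, with $N\approx h^{-2}$ nodes. Cut each cell along its rising diagonal ($\sigma_Q=1$) or its falling diagonal ($\sigma_Q=-1$). All these meshes are Delaunay triangulations, and they share one stiffness matrix. We choose the signs independently, with

$$\mathbb P(\sigma_Q=-1)=\varepsilon,\qquad 0<\varepsilon<1\ \text{ fixed}.$$

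For $\varepsilon=1/2$ all of the triangulations are equally likely. Put

$$U=\{x\in\operatorname{int}\mathcal A^*:\ \mu^*(x)>0,\ \Delta b(x)\ne0\}.$$

For any prescribed $q$ and small $h$, the following statements hold with probability at least $1-h^q$. On a fixed closed square $\omega\subset U$ (Theorem 5.1),

$$\#(A_h^*\cap\omega)\asymp\sqrt{N\log N},\qquad \|u^*-u_h^*\|_{0,\omega}\asymp h|\log h|^{-1/2}.$$

For an active set of any shape (Theorem 4.1),

$$J_h^*-J^*=\frac{h^2\log\log(1/h)}{12\pi}\int|u^*+f|\,d\lambda^*+O(h^2),\qquad \psi_h=\tfrac12(J^*-J_h^*)+O(h^2).$$

For $\varepsilon=0$, by contrast, every node of $\omega$ is active (Proposition 5.2). An arbitrarily small fixed proportion of flipped diagonals thus reduces the number of active nodes from order $N$ to order $\sqrt{N\log N}$.

The closest earlier results are upper bounds for the control error on quasi-uniform meshes. In two dimensions, every order below one was obtained in [8, 16], the bound $h|\log h|$ in [7], and the bound $h|\log h|^{1/2}$, apart from corner effects, in [5]. The behavior of active set iterations under refinement is studied in [17]. We know of no earlier result giving the order of the number of active nodes on irregular meshes, or the leading term of the goal error there.

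Several of our tools are borrowed. We treat the discrete problem as a fourth order obstacle problem, as in [5]. It is known that the mesh pattern can produce logarithms in nodal errors [12], and the influence of the diagonals is analyzed through finite difference representations in [14]. Our tail estimates use exponential tilting in the manner of [1]. The count combines the subdivision argument of [4] with a comparison of extreme points that resembles the witness and collector method for random convex hulls [9].

Section 2 rewrites the discrete problem as an obstacle problem with a random obstacle, and section 3 describes the peaks of that obstacle. The goal error is treated in section 4 and the active set in section 5. Section 6 gives two examples.

**Notation.** We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and $\|\cdot\|_{k,D}$ and $|\cdot|_{k,D}$ for the norm and seminorm of $H^k(D)$. The operators $I_h$, $P_h$, $R_h$ are nodal interpolation, the $L^2$ projection and the Ritz projection. The nodal basis functions are $\phi_a$. Elements of $V_h$ are identified with their nodal values, and products with cutoff functions are taken nodewise. Cutoff functions are smooth with values in $[0,1]$. We put $\Lambda=\log(1/h)$ and $F=u^*+f=-\Delta y^*$.

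The constants in $\lesssim$, $\asymp$, $O(\cdot)$ and the generic constants $c,C>0$ may depend on the data, $\gamma$, $\varepsilon$, $q$ and $\omega$, but not on $h$ or the signs. We always take $h$ small in terms of the same quantities.

## 2. Error representation

Fix a closed square $\Omega_0\subset\Omega$ containing $\mathcal A^*$ in its interior, and a cutoff $\chi_0\in C_c^\infty(\Omega)$ equal to one on $\Omega_0$. By (H), $F\in C^{0,\gamma}(\bar\Omega)$ and $y^*\in H^2(\Omega)\cap C^{2,\gamma}_{\rm loc}(\Omega)$. Moreover,

$$\lambda^*\in H^{-1}(\Omega),\qquad \lambda^*(B(x,r))\lesssim r^\gamma.\tag{2.1}$$

For the second property, test (1.2) with a bump $v$ of radius $2r$ and write the first term as $-\alpha(u^*-u^*(x),\Delta v)$.

### 2.1. The discrete obstacle problem

Let $(v,v')_h=h^2\sum_av(a)v'(a)$, with norm $\|\cdot\|_h$, and let $L$ be the five-point approximation of $-\Delta$. For every choice of diagonals,

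$$(\nabla v,\nabla v')=(Lv,v')_h,\qquad (v,v')=(Mv,v')_h\qquad(v,v'\in V_h).$$

The symmetric matrix $M$ couples only neighboring nodes and has its spectrum in $[c,C]$. Put $|v|_{2,h}=\|Lv\|_h$.

Let $\tilde v$ be the sine polynomial interpolating $v\in V_h$. Comparing the eigenvalues of $L$ and $-\Delta$ gives $\|\tilde v\|_{2,\Omega}\lesssim|v|_{2,h}$, and in particular $\|v\|_{L^\infty}\lesssim|v|_{2,h}$. Let $D$ be a square or disc of diameter $s$, and let $\Pi$ be the affine function with the same mean and mean gradient on $D$ as $\tilde v$. By the Bramble–Hilbert lemma,

$$\|\tilde v-\Pi\|_{L^\infty(D)}\lesssim s|\tilde v|_{2,D}.\tag{2.2}$$

Nash's inequality $\|v\|_{0,\Omega}^2\lesssim\|v\|_{L^1}\|v\|_{1,\Omega}$ and the bound $|v|_{1,\Omega}^2\le\|v\|_h|v|_{2,h}$ give

$$\|v\|_{1,\Omega}^3\lesssim\|v\|_{L^1}|v|_{2,h}^2.\tag{2.3}$$

For a fixed cutoff $\chi$, the discrete product rule gives

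$$\|L(\chi v)-\chi Lv\|_h\lesssim\|v\|_{1,\Omega},\qquad \|M^{\pm1}(\chi v)-\chi M^{\pm1}v\|_h\lesssim h\|v\|_h.\tag{2.4}$$

For $M^{-1}$ we used $[M^{-1},\chi]=-M^{-1}[M,\chi]M^{-1}$. The commutators with $L$ and $M$ involve only values near $\operatorname{supp}\chi$.

On $V_h$ define

$$
\begin{aligned}
\mathcal B(v,v')&=\alpha(Lv,M^{-1}Lv')_h+(v,v'),\\
\rho(v)&=(y^*-R_hy^*,v)-\alpha(u^*-R_hu^*,M^{-1}Lv),\\
\mathcal E(v)&=\tfrac12\mathcal B(v,v)+\langle\lambda^*,v\rangle+\rho(v).
\end{aligned}
$$

Then $\mathcal B(v,v)\asymp|v|_{2,h}^2$, and (H) gives $|\rho(v)|\lesssim h^{1+\gamma}|v|_{2,h}$.

**LEMMA 2.1.** *The function $w=R_hy^*-y_h^*$ minimizes $\mathcal E$ among all $v\in V_h$ with $v\ge R_hy^*-b$ at the nodes. We have $J_h^*-J^*=\mathcal E(w)+O(h^2)$, $u_h^*=P_hu^*-M^{-1}Lw$, and*

$$\mathcal B(w,v)+\rho(v)=\langle\lambda_h^*-\lambda^*,v\rangle\qquad\forall v\in V_h.\tag{2.5}$$

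*Proof.* The discrete state $R_hy^*-v$ belongs to the control $P_hu^*-M^{-1}Lv$. Expand the cost of this pair, and use (1.2) together with $(R_hu^*,M^{-1}Lv)=(\nabla u^*,\nabla v)$. The result is $J(R_hy^*,P_hu^*)+\mathcal E(v)$, and the first term is $J^*+O(h^2)$. Equation (2.5) is the optimality condition. □

### 2.2. The nodal error of the Ritz projection

The fundamental solution of the five-point operator on $\mathbb Z^2$ has the symmetries of the lattice. By [10] or [15, (4)], it has the expansion

$$\mathfrak g(x)=-\frac{\log|x|}{2\pi}+\text{const}+\frac{\operatorname{Re}(x_1+ix_2)^4}{24\pi|x|^6}+O(|x|^{-4}).$$

For $j\in(\mathbb Z+\frac12)^2$ it follows that

$$k(j):=\sum_{\nu\in\{\pm1\}^2}\nu_1\nu_2\,\mathfrak g(j+\nu/2)=\frac{j_1j_2}{\pi|j|^4}+O(|j|^{-4}).\tag{2.6}$$

The kernel $k$ is odd in each variable and tends to zero at infinity. In the positive quadrant, the five-point operator maps it to the unit mass at $(\frac12,\frac12)$. The maximum principle therefore gives $k>0$ in that quadrant. Hence $k(j)\asymp|j|^{-2}$ in each closed sector inside the open quadrant. Also, for $r\ge1$,

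$$\sum_{|j|\le r}k(j)=0,\qquad\sum_{|j|\le r}|k(j)|=\frac2\pi\log r+O(1).\tag{2.7}$$

Define $G_a\in V_h$ by $(\nabla G_a,\nabla v)=v(a)$ for all $v\in V_h$. Its nodal values do not depend on the diagonals. For a cell $Q$ with center $x_Q$ put

$$\partial_Qv=\sum_{\nu\in\{\pm1\}^2}\nu_1\nu_2\,v(x_Q+h\nu/2).$$

Let $\beta_Q$ be the pyramid of height one over $Q$, and let $F_Q$ be the mean of $F$ with weight $\beta_Q$. Finally, put $\bar\sigma=\mathbb E\sigma_Q$.

**LEMMA 2.2.** *At the nodes $a\in\Omega_0$,*

$$(R_hy^*-y^*)(a)=\eta(a)+h^2\xi(a),\qquad \xi(a)=\frac1{12}\sum_Q(\sigma_Q-\bar\sigma)F_Q\,\partial_QG_a.\tag{2.8}$$

*Here $\partial_QG_a=k(j)+O(h^2)$ with $j=(x_Q-a)/h$. The function $\eta$ is deterministic, $|\eta|\lesssim h^2$ in $\Omega_0$, and $|L\eta|\lesssim h^2$ on compact subsets of $\operatorname{int}\mathcal A^*$.*

*Proof.* On $Q$, the interpolants of nodal values $v$ for the two diagonals differ from their average by $\pm\frac14(\partial_Qv)\beta_Q$. Since $R_hy^*(a)=(F,G_a)$ and $\int\beta_Q=h^2/3$, we obtain (2.8) with

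$$\eta=(1-\varepsilon)R_h^+y^*+\varepsilon R_h^-y^*-y^*.$$

Here $R_h^\pm$ belong to the two meshes with parallel diagonals.

The function $G_a-\mathfrak g((\cdot-a)/h)$ is discrete harmonic, and by the maximum principle it has bounded oscillation. After odd reflection of $G_a$, both properties hold in a fixed neighborhood of $\bar\Omega$. Interior estimates for discrete harmonic functions show that its undivided second differences are $O(h^2)$. This gives the formula for $\partial_QG_a$. It also shows that all second differences of $G_a$ near $Q$ are $O(|j|^{-2})$.

For $\varphi\in H^2\cap H_0^1$, elementwise integration by parts now yields

$$|(R_h\varphi-\varphi)(a)|=|(\nabla(\varphi-I_h\varphi),\nabla G_a)|\lesssim\sum_Q|j|^{-2}\|\varphi-I_h\varphi\|_{L^\infty(Q)}.$$

Take $\varphi=y^*-\chi_0p_a$, where $p_a$ is the quadratic Taylor polynomial of $y^*$ at $a$. The interpolation error is $O(h^2(h|j|)^\gamma)$ in a fixed neighborhood of $a$, and $O(h|\varphi|_{2,Q})$ elsewhere. The sum is thus $O(h^2)$.

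With parallel diagonals, the basis functions are point symmetric and have integral $h^2$. Hence $L(R_h^\pm\varphi-\varphi)=O(h^2)$ wherever $\varphi$ is of class $C^4$. For $\varphi=\chi_0p_a$, the maximum principle then gives a nodal error $O(h^2)$. This proves the bound for $\eta$. Taking $\varphi=y^*$, which equals $b$ on $\mathcal A^*$, proves the bound for $L\eta$. □

## 3. Extreme values of the nodal error

Extend the independent signs to all cells of the plane, and index them by the cell centers. With $K=\lceil\Lambda^3\rceil$, put $k_j=k(j)$ for $|j|_\infty<K$ and $k_j=0$ otherwise. Define

$$X(a)=\sum_jk_j(\sigma_{a+hj}-\bar\sigma).$$

This field is stationary, and $|X|\lesssim\Lambda$. Its restrictions to sets at distance at least $2Kh$ in the maximum norm are independent. The tail estimates below apply equally to $-X$, which has the law of a reflection of $X$.

### 3.1. Tail estimates

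**LEMMA 3.1.** *Fix $\delta>0$ and let $h^{-\delta}\le n\le h^{-2}$. There are $\theta\asymp\Lambda$ and $t=\frac1\pi\log\Lambda+O(1)$ such that $Z=\theta(X-t)$ satisfies*

$$\mathbb P(Z(a)>x)\lesssim e^{-x}/n\qquad(x\in\mathbb R),\tag{3.1a}$$

$$\mathbb P(Z(a)>x)\gtrsim e^{-x}/n\qquad(|x|\le\sqrt\theta),\tag{3.1b}$$

$$\mathbb P(Z(a)>x,\ Z(a')>x)\lesssim h^ce^{-x}/n\qquad(x\in\mathbb R,\ a\ne a').\tag{3.1c}$$

*The constants may depend on $\delta$.*

*Proof.* The function $\Psi(r)=\log\mathbb Ee^{r(\sigma_Q-\bar\sigma)}$ satisfies $\Psi(0)=\Psi'(0)=0$ and

$$\Psi''(r)\asymp e^{-2|r|},\qquad r\Psi'(r)=|r|-\bar\sigma r+O(1),\qquad r\Psi'(r)-\Psi(r)\asymp\min(r^2,1).$$

For $1\le\theta\le K$, let $\mathbb P_\theta$ be the probability measure with density proportional to $e^{\theta X(a)}$. The signs remain independent under $\mathbb P_\theta$. Put

$$t=\mathbb E_\theta X(a)=\sum_jk_j\Psi'(\theta k_j),\qquad I=\theta t-\sum_j\Psi(\theta k_j).$$

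Splitting the sums at $|j|=\sqrt\theta$ and using (2.6) and (2.7), we find

$$t=\frac{\log\theta}\pi+O(1),\quad I\asymp\theta,\quad\sum_j(\theta k_j)^2\Psi''(\theta k_j)\asymp\theta,\quad\sum_j|\theta k_j|^3\Psi''(\theta k_j)\lesssim\theta.\tag{3.2}$$

The lower bounds come from the indices with $|j|\asymp\sqrt\theta$ in a fixed sector. Their number is of order $\theta$, and they satisfy $\theta k_j\asymp1$. By continuity we can choose $\theta$ with $\sqrt\theta\,e^I=n$, and then $\theta\asymp\Lambda$.

Apply the Berry–Esseen theorem for independent summands under $\mathbb P_\theta$. By (3.2), the distribution function of $Z(a)$ is within $C\theta^{-1/2}$ of that of a centered Gaussian with variance of order $\theta$. Every unit interval therefore has $\mathbb P_\theta$-probability $O(\theta^{-1/2})$. If $C_1$ is a large constant and $|x|\le\sqrt\theta$, the interval $(x,x+C_1]$ has probability at least $\theta^{-1/2}$. Now (3.1a) and (3.1b) follow from

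$$\mathbb P(Z(a)>x)=e^{-I}\,\mathbb E_\theta\big[e^{-Z(a)};\,Z(a)>x\big].$$

For (3.1c), write $a'=a+hp$ with $p\in\mathbb Z^2\setminus\{0\}$. Markov's inequality bounds the probability by

$$e^{-x}\,\mathbb Ee^{(Z(a)+Z(a'))/2}=\exp\Big(-x-I-\sum_jd(\theta k_j,\theta k_{j-p})\Big),$$

where $d(r,r')=\frac12(\Psi(r)+\Psi(r'))-\Psi(\frac{r+r'}2)\ge0$. It suffices to show that the sum is at least $c\theta$. For $r'<r$ we have

$$d(r,r')=\frac12\int_{r'}^r\min(r-s,s-r')\,\Psi''(s)\,ds.$$

If $rr'\le0$ and $|r|\gtrsim1$, integration over a fixed short interval between $0$ and $r$ gives

$$d(r,r')\gtrsim\min(|r|,1+|r'|).\tag{3.3}$$

By the symmetries of $k$ and of (3.3), we may assume $p_1\ge-p_2\ge0$. Let $m=\min(p_1,\lfloor\sqrt\theta\rfloor)$. There are at least $cm^2$ indices with $m/4\le j_1\le3m/4$ and $m\le j_2\le2m$. For these, $\theta k_j\gtrsim\theta/m^2\ge1$ and $k_{j-p}\le0$. If $m=p_1$, then also $\theta|k_{j-p}|\gtrsim\theta/m^2$. Otherwise $\theta/m^2\asymp1$. In both cases each index contributes at least $c\theta/m^2$ by (3.3). □

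### 3.2. Typical meshes

A *block* of side $s=2^ih$ is a square $S=s(p+[0,1)^2)$ with $p\in\mathbb Z^2$. We write $3S$ and $5S$ for its concentric enlargements, and put

$$m_S=\max_{a\in S}X(a),\qquad H_S=\Lambda\max_{S',S''\subset5S}|m_{S'}-m_{S''}|,$$

where $S'$ and $S''$ are blocks of side $s$. Let $\underline m_S$ be the smallest value of $m_{S'}$ over the four corner blocks of $5S$, and let

$$Y_S=\#\{\text{nodes }a\in S:\ X(a)\ge\underline m_S-\Lambda^{-1}\}.$$

Finally, put $s_0=h^{2/(2+\gamma)}$.

**PROPOSITION 3.2.** *Let $q\ge1$. With probability at least $1-h^q$ the following properties hold, and (M2) and (M3) also hold with $-X$ in place of $X$.*

- **(M1)** *$|\xi-FX/12|\le\Lambda^{-2}$ at all nodes of $\Omega_0$.*
- **(M2)** *$X\le\frac1\pi\log\Lambda+C$ at all nodes of $\Omega$. Within distance $2h$ of every segment of length $s_0$ in $\Omega$ there is a node with $X\ge\frac1\pi\log\Lambda-C$.*
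- **(M3)** *For each side $s=2^ih\in[h^{4/5},h^{1/2}]$ we have $\sum_S(H_S^2+Y_S^3)\lesssim s^{-2}$, where the sum runs over the blocks meeting $\Omega$.*
- **(M4)** *$\sum_a\lambda^*(B(a,2h))\,|X(a)|\lesssim1$.*

We call such meshes *typical*.

*Proof.* (M1). By Lemma 2.2, the difference is a linear combination of the variables $\sigma_Q-\bar\sigma$. The squares of its coefficients sum to $O(K^{-2}+(hK)^{2\gamma})=O(\Lambda^{-6})$. By Hoeffding's inequality, (M1) fails with probability at most $Ch^{-2}e^{-c\Lambda^2}$.

(M2). For the upper bound use (3.1a) with $n=h^{-2}$ and $x=(q+1)\Lambda$. For the lower bound write $s_0/h=h^{-2\delta}$. Rounding the endpoints to nodes leaves $O(h^{-4})$ segments. Within distance $h$ of each there are at least $ch^{-2\delta}/K$ nodes with independent values of $X$. By (3.1b) with $n=h^{-\delta}$ and $x=0$, the probability that none of these values exceeds $t$ is at most $\exp(-ch^{-\delta}/K)$.

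(M3). Apply Lemma 3.1 with $n=(s/h)^2$. For a set of $n'$ nodes let $N_x$ count those with $Z>-x$, and put $\nu=n'e^x/n$. For every integer $p\ge1$,

$$\mathbb EN_x^p\le C_p(1+\nu)^p.\tag{3.4}$$

To see this, expand the power into a sum over $p$-tuples of nodes. Divide each tuple into clusters by linking nodes at distance below $2Kh$. Different clusters are independent. After summation over its positions, a cluster consisting of one possibly repeated node contributes $O(\nu)$ by (3.1a). Any other cluster contributes $O(K^{2p}h^c\nu)=O(\nu)$ by (3.1c).

Let $0\le x\le\sqrt\theta$. The block $S$ contains at least $ce^x$ squares with $\asymp ne^{-x}$ nodes each and with mutual distances at least $2Kh$. In each of them, (3.1b) and (3.4) give

$$\mathbb P(N_x>0)\ge(\mathbb EN_x)^2/\mathbb EN_x^2\ge c.$$

By independence and by (3.1a), respectively,

$$
\begin{aligned}
\mathbb P\big(\theta(m_S-t)\le-x\big)&\le\exp(-ce^x)&&(0\le x\le\sqrt\theta),\\
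\mathbb P\big(\theta(m_S-t)>x\big)&\lesssim e^{-x}&&(x\ge0).
\end{aligned}
$$

For $x=\lfloor\sqrt\theta\rfloor$ the first bound is smaller than any power of $h$. Since $|Z|\lesssim\Lambda^2$, all moments of $H_S$ are bounded uniformly in $h$. Next, $\underline m_S$ is independent of $X|_S$, and $Y_S\le h^{-2}$. Conditioning on $\underline m_S$ and using (3.4), we get

$$\mathbb EY_S^p\le C_p\Big(1+\sum_{i\ge0}e^{pi}\exp(-ce^i)\Big).$$

The pair $(H_S,Y_S)$ depends only on the signs in $7S$. The blocks therefore fall into 49 classes, within each of which these pairs are independent. By the Marcinkiewicz–Zygmund inequality, the centered sum in (M3) has $2p$th moment $O(s^{-2p})$. It exceeds $s^{-2}$ with probability $O(s^{2p})=O(h^p)$. Take $p>q+1$ and sum over the $O(\Lambda)$ sides.

(M4). The sum has bounded expectation. Let $c_Q$ be its largest possible change when one sign $\sigma_Q$ is flipped. By (2.1) and (2.7), $c_Q\lesssim h^\gamma\Lambda$ and $\sum_Qc_Q\lesssim\Lambda$. McDiarmid's inequality bounds the probability of a deviation larger than one by $2\exp(-ch^{-\gamma}\Lambda^{-2})$. □

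The remaining arguments are deterministic.

## 4. Goal error and primal-dual mismatch

**THEOREM 4.1.** *Assume (1.1) and (H), let $0<\varepsilon<1$ and $q\ge1$, and put*

$$\Theta_h=\frac{h^2\log\log(1/h)}{12\pi}\int|u^*+f|\,d\lambda^*.$$

*For small $h$, on every typical mesh, and hence with probability at least $1-h^q$,*

$$J_h^*-J^*=\Theta_h+O(h^2),\tag{4.1}$$

$$\langle\lambda^*,b-y_h^*\rangle=\Theta_h+O(h^2),\qquad\langle\lambda_h^*,b-y^*\rangle=O(h^2).\tag{4.2}$$

*In particular, $\psi_h=-\frac12\Theta_h+O(h^2)$. Moreover, $|w|_{2,h}\lesssim h$.*

*Proof.* Put $\tau=(\log\Lambda)/(12\pi)$.

*Step 1: upper bound.* By (2.8), (M1) and (M2), we have $R_hy^*-y^*\le h^2(\tau|F|+C)$ at the nodes of $\Omega_0$. Let $\Phi$ be a mollification of $|F|$ at length $h^{1/4}$, and put

$$\bar v=h^2I_h\big(\chi_0(\tau\Phi+C')\big)$$

with a large constant $C'$. Then

$$\bar v\ge R_hy^*-y^*\ \text{ at the nodes of }\Omega_0,\qquad|\bar v|_{2,h}\lesssim h,\qquad\langle\lambda^*,\bar v\rangle=\Theta_h+O(h^2).\tag{4.3}$$

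Outside $\Omega_0$ we have $R_hy^*-b<0\le\bar v$, because $\|R_hy^*-y^*\|_{L^\infty}\lesssim h$. Thus $\bar v$ is admissible in Lemma 2.1, and

$$\mathcal E(w)\le\Theta_h+Ch^2.\tag{4.4}$$

*Step 2: lower bound.* Let $x\in\operatorname{supp}\lambda^*$ and $g=b-y^*\ge0$. Then $g(x)=0$ and $\nabla g(x)=0$. By (2.1) the multiplier has no atoms, so $x$ is not an isolated zero of $g$. The positive semidefinite matrix $D^2g(x)$ therefore has a unit vector $\mathbf t$ in its kernel.

Apply (M2) to the two segments $[x,x\pm s_0\mathbf t]$, using $X$ or $-X$ according to the sign of $F(x)$. We obtain nodes $a_\pm$, within distance $2h$ of points $x_\pm$ on these segments, such that $\xi(a_\pm)\ge\tau|F(x)|-C$. Taylor's formula gives $g(a_\pm)\lesssim h^2+s_0^{2+\gamma}=2h^2$. The constraint on $w$ now implies

$$w(a_\pm)\ge h^2(\tau|F(x)|-C).$$

Let $\Pi_x$ be the affine function in (2.2) for $\tilde w$ on $D_x=B(x,2s_0)$. Since $x\in[x_-,x_+]$ and $w=I_h\tilde w$,

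$$w(x)\ge h^2(\tau|F(x)|-C)-2h|\nabla\Pi_x|-Cs_0|\tilde w|_{2,D_x}.$$

The map $x\mapsto\nabla\Pi_x$ is a local average of $\nabla\tilde w$. Its modulus thus has $H^1$ norm at most $C|w|_{2,h}$. By (2.1), the Cauchy–Schwarz inequality and Fubini's theorem,

$$\int|\nabla\Pi_x|\,d\lambda^*(x)\lesssim|w|_{2,h},\qquad\int|\tilde w|_{2,D_x}\,d\lambda^*(x)\lesssim s_0^{\gamma/2}|w|_{2,h}.$$

As $s_0^{1+\gamma/2}=h$, we conclude that

$$\langle\lambda^*,w\rangle\ge\Theta_h-Ch^2-Ch|w|_{2,h}.$$

Together with (4.4), this gives $|w|_{2,h}\lesssim h$. It then shows that both $\langle\lambda^*,w\rangle$ and $\mathcal E(w)$ equal $\Theta_h+O(h^2)$, which proves (4.1).

*Step 3: the mismatch.* By (2.8), (M1), (M4) and the interpolation estimate on $\Omega_0$, we have $\langle\lambda^*,R_hy^*-y^*\rangle=O(h^2)$. Since $b=y^*$ on $\operatorname{supp}\lambda^*$, the first relation in (4.2) follows.

All active nodes lie in $\Omega_0$, because $\|y_h^*-y^*\|_{L^\infty}\lesssim h$. At these nodes (4.3) gives $0\le b-y^*=R_hy^*-y^*-w\le\bar v-w$. By (2.5),

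$$0\le\langle\lambda_h^*,b-y^*\rangle\le\langle\lambda^*,\bar v-w\rangle+\mathcal B(w,\bar v-w)+\rho(\bar v-w)=O(h^2).\qquad\square$$

**REMARK 4.1.** Suppose that $\int|F|\,d\lambda^*>0$. Then $\psi_h/(J^*-J_h^*)\to1/2$ along typical meshes. The mismatch and the weighted residuals in [13, (2.19)] are therefore asymptotically equal. This is a statement about the limit: on meshes of practical size, $\log\log(1/h)$ need not dominate the remainder.

## 5. The discrete active set

### 5.1. Random diagonals

By section 3, the highest peaks of the obstacle $h^2\xi$ in a block differ by amounts of order $h^2/\Lambda$. A plate under a unit load sags by about $\ell^4$ over a span $\ell$. This suggests that the contact points are a distance $\ell\asymp(h^2/\Lambda)^{1/4}$ apart, and it determines the block size in the following proof.

**THEOREM 5.1.** *Assume (1.1) and (H), and let $0<\varepsilon<1$ and $q\ge1$. Let $\omega\subset\operatorname{int}\mathcal A^*$ be a closed square on which $\mu^*>0$ and $\Delta b\ne0$. For small $h$, on every typical mesh, and hence with probability at least $1-h^q$,*

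$$\#(A_h^*\cap\omega)\asymp\#\{a\in\omega:\kappa_a>0\}\asymp\frac{\sqrt{\log(1/h)}}h,\qquad\|u^*-u_h^*\|_{0,\omega}\asymp\frac h{\sqrt{\log(1/h)}}.$$

*Proof.* Choose a block side $\ell$ with $\ell^4\asymp h^2/\Lambda$. Choose a closed square $\omega_1\subset U$ and cutoffs $\chi,\chi_1$ supported in its interior, with $\chi=1$ near $\omega$ and $\chi_1=1$ near $\operatorname{supp}\chi$. On $\omega_1$ we have $\mu^*\asymp1$, and $F=-\Delta b\in C^2$ has one sign. We assume $F>0$ there. Otherwise replace $(F,X)$ by $(-F,-X)$.

*Step 1: localization.* By (2.8), at the nodes of $\omega_1$,

$$w-\eta=h^2\xi+(b-y_h^*)\ge h^2\xi,\tag{5.1}$$

with equality exactly at the active nodes. Put $W_1=\chi_1(w-\eta)$ and $W=\chi W_1$.

Theorem 4.1 and Lemma 2.2 give $|W_1|_{2,h}\lesssim h$. By (4.2), the nonnegative function $I_hb-y_h^*$ has integral $O(h^2\Lambda)$ over $\omega_1$. Hence $\|W_1\|_{L^1}\lesssim h^2\Lambda$, and (2.3) gives $\|W_1\|_{1,\Omega}\lesssim h^{5/4}$. From (2.4) and $|L\eta|\lesssim h^2$ we obtain

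$$|W|_{2,h}\lesssim h,\qquad\|W\|_{1,\Omega}+\|LW-\chi Lw\|_h\lesssim h^{5/4}.\tag{5.2}$$

Let $S$ be a block of side $s\le\ell$ meeting $\operatorname{supp}\chi$. In each corner block of $5S$, select a node where $X$ is largest. The convex hull of these four nodes contains $S$. Apply (5.1) and (M1) at the four nodes, and then (2.2) on $5S$. Since $\chi F$ is Lipschitz and $\ell\Lambda=o(\Lambda^{-2})$, we get

$$W(a)\ge h^2\Big(\frac{(\chi F)(a)}{12}\,\underline m_S-2\Lambda^{-2}\Big)-Cs|\tilde W|_{2,5S}\qquad\text{for all nodes }a\in S.\tag{5.3}$$

*Step 2: the energy.* Let $(\varphi_S)$ be a nonnegative smooth partition of unity for the blocks of side $\ell$, with $\operatorname{supp}\varphi_S\subset2S$ and $|D^i\varphi_S|\lesssim\ell^{-i}$. Put

$$T_0=\sum_S\varphi_S\max_{3S}X,\qquad T=\frac{FT_0}{12}+\Lambda^{-2}.$$

Then $T_0\ge X$, so $T\ge\xi$ at the nodes of $\omega_1$. We also have $|T_0|+\ell|\nabla T_0|\lesssim\Lambda$. Within distance $h$ of $S$,

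$$|T_0-\underline m_S|+\ell^2|D^2T_0|\lesssim H_S/\Lambda.$$

By (M3) it follows that

$$h^2|I_h(\chi T)|_{2,h}\lesssim\frac{h^2}{\Lambda\ell^2}\asymp\ell^2,\qquad h^2\|I_h(\chi T)\|_{1,\Omega}\lesssim h^{5/4}.\tag{5.4}$$

Let $V=W-h^2I_h(\chi T)$, and test (2.5) with $v=\chi V$. At an active node $v=h^2\chi^2(\xi-T)\le0$, so $\langle\lambda_h^*,v\rangle\le0$. Next, $|\rho(v)|\lesssim h^{2+\gamma}$. By (2.4), (5.2) and (5.4),

$$\mathcal B(w,v)=\alpha(LW,M^{-1}LV)_h+O(h^{9/4})\ge c|W|_{2,h}^2-C\ell^2|W|_{2,h}-Ch^{9/4}.$$

On each block $S$, (5.3) gives $-V\lesssim\ell^4(1+H_S)+\ell|\tilde W|_{2,5S}$. Summing over the blocks that meet $\operatorname{supp}\chi$ and using (M3), we find

$$-\langle\lambda^*,v\rangle\lesssim\ell^2\sum_S\big(\ell^4(1+H_S)+\ell|\tilde W|_{2,5S}\big)\lesssim\ell^4+\ell^2|W|_{2,h}.$$

Both $h^{9/4}$ and $h^{2+\gamma}$ are $o(\ell^4)$. We conclude that

$$|W|_{2,h}\lesssim\ell^2.\tag{5.5}$$

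By Lemma 2.1, (2.4) and (5.2), $\chi(P_hu^*-u_h^*)=M^{-1}LW+O(h^{5/4})$ in $L^2$. Therefore

$$\|u^*-u_h^*\|_{0,\omega}\lesssim\ell^2.\tag{5.6}$$

*Step 3: counting.* Call a block $S$ of side $s\le\ell$ that meets $\omega$ *flat* if

$$s|\tilde W|_{2,5S}\le c_0h^2/\Lambda.$$

At an active node $a\in S$ we have $W(a)=h^2\xi(a)$. If $c_0$ is small and $S$ is flat, then (5.3), (M1) and $F\ge c$ imply $X(a)\ge\underline m_S-\Lambda^{-1}$. A flat block thus contains at most $Y_S$ active nodes.

Start from the blocks of side $\ell$ that meet $\omega$. Split each block that is not flat into four, discard those that miss $\omega$, and repeat. Stop at the smallest block side $s_1\ge h^{4/5}$.

The squares $5S$ of a given side have bounded overlap. By (5.5), the number of blocks of side $s$ that are not flat is at most

$$Cs^2\Lambda^2h^{-4}|W|_{2,h}^2\lesssim s^2\ell^{-4}.$$

The procedure therefore generates $O(s^2\ell^{-4})$ blocks of side $s$, for every $s\le\ell$. By Hölder's inequality and (M3), the flat ones among them contain at most

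$$C(s^2\ell^{-4})^{2/3}\Big(\sum_SY_S^3\Big)^{1/3}\lesssim\ell^{-2}(s/\ell)^{2/3}$$

active nodes. These bounds sum to $O(\ell^{-2})$. The remaining blocks of side $s_1$ contain $O(s_1^4\ell^{-4}h^{-2})=O(h^{-4/5}\Lambda)$ nodes in total. Hence

$$\#(A_h^*\cap\omega)\lesssim\ell^{-2}.\tag{5.7}$$

*Step 4: lower bounds.* Let $n_h=\#\{a\in\omega:\kappa_a>0\}$. Divide $\omega$ into $\lceil\sqrt{2n_h+2}\,\rceil^2$ congruent squares. By (5.7), their side is at least $c\ell\gg h$. At least half of them have no atom of $\lambda_h^*$ in their interior. Place a scaled copy of a fixed nonnegative bump in the middle of each such square, and let $v\in V_h$ interpolate the sum. Then

$$\langle\lambda_h^*,v\rangle=0,\qquad\langle\lambda^*,v\rangle\gtrsim1,\qquad\|v\|_{0,\Omega}\lesssim1,\qquad|v|_{2,h}\lesssim n_h+1.$$

Subtracting (1.2) from its discrete counterpart gives

$$
\begin{aligned}
\langle\lambda^*,v\rangle&=\alpha(u_h^*-R_hu^*,Lv)_h+(y_h^*-y^*,v)\\
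&\lesssim(n_h+1)\big(\|u^*-u_h^*\|_{0,\omega}+h^{1+\gamma}\big)+h.
\end{aligned}
$$

By (5.7), $(n_h+1)h^{1+\gamma}\to0$. Hence $(n_h+1)\|u^*-u_h^*\|_{0,\omega}\gtrsim1$. With (5.6) this gives $n_h\gtrsim\ell^{-2}$, and with (5.7) it gives $\|u^*-u_h^*\|_{0,\omega}\gtrsim\ell^2$. □

**REMARK 5.1.** In [13, (3.14)] the discrete active set consists of the triangles with three active vertices. On typical meshes its area in $\omega$ is $O(h\sqrt\Lambda)$. The region that is active for (P) but inactive for the discrete problem, Case 3 in [13, section 3.2.1], therefore exhausts $U$ in measure.

### 5.2. Parallel diagonals

The following comparison shows that the flips cause the sparsity.

**PROPOSITION 5.2.** *Assume (1.1) and (H), and let all diagonals be parallel. If $\mu^*>0$ on a closed square $\omega\subset\operatorname{int}\mathcal A^*$, then $\max_{a\in\omega}|h^{-2}\kappa_a-\mu^*(a)|\to0$. In particular, all nodes of $\omega$ are active for small $h$.*

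*Proof.* Lemma 2.2 holds with $\xi=0$. Thus $Ch^2I_h\chi_0$ is admissible in Lemma 2.1, and $w\ge-Ch^2$ on $\mathcal A^*$. It follows that $|w|_{2,h}\lesssim h$.

The mass stencil is translation invariant and has a positive symbol. Its inverse $M_\infty^{-1}$ on the infinite lattice is convolution with a fixed, exponentially decaying kernel of sum one. Let $\chi_1$ be a cutoff supported in $\operatorname{int}\mathcal A^*$ and equal to one near $\omega$. With $\bar f(a)=h^{-2}(f,\phi_a)$, put

$$\hat u=M_\infty^{-1}\big(\chi_1(Lb-\bar f)\big).$$

Since $L$ commutes with $M_\infty^{-1}$, we have $\hat u=u^*+O(h)$ and $L\hat u\to-\Delta u^*$ uniformly near $\omega$. There, the functions $e=u_h^*-\hat u$ and $g=I_hb-y_h^*\ge0$ satisfy

$$Lg=-Me,\qquad\alpha Le-Mg+h^{-2}\kappa=\hat\mu,\tag{5.8}$$

with $\hat\mu\to\mu^*$ uniformly.

For squares $D$ slightly larger than $\omega$, put $E(D)=\|e\|_{0,D}^2+\|g\|_{L^1(D)}+\|g\|_{1,D}^2$. The preceding bounds give $E(D)\lesssim h$. Let $D'\Subset D$, and write $E=E(D)$. Choose cutoffs $\zeta,\zeta_1$ supported inside $D$, with $\zeta=1$ near $D'$ and $\zeta_1=1$ near $\operatorname{supp}\zeta$.

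The first equation in (5.8) gives $|\zeta_1g|_{2,h}\lesssim E^{1/2}$, so $\|\zeta_1g\|_{1,\Omega}\lesssim E^{2/3}$ by (2.3). Test the second equation with $\zeta^2g$. Complementarity and (2.4) yield

$$(\hat\mu+Mg,\zeta^2g)_h+\alpha(\zeta e,M(\zeta e))_h\lesssim E^{7/6}+hE.$$

As $\hat\mu\ge c$ and $Mg\ge0$, we get $E(D')\lesssim E^{7/6}+hE$. A fixed number of repetitions gives $E\lesssim h^8$ on a neighborhood of $\omega$. By inverse estimates, $Le$ and $Mg$ tend to zero uniformly on $\omega$, and (5.8) gives the claim. □

## 6. Examples

We close with one example for each of the two geometric cases in [13]. In both, $f=0$, $y^*=b-g$ and $u^*=-\Delta y^*$, where $g\ge0$ equals $b$ near $\Gamma$. We write $d=|x-(\frac12,\frac12)|-\frac14$.

**Example 1 (a disc).** Let $b=1+|x|^2$, and let $g\in C^\infty$ vanish exactly on $\{d\le0\}$. Let $\mu^*\in C^\infty$ be positive on $\{d<0\}$ and zero elsewhere. With $z=y^*-\alpha\Delta u^*+\mu^*$, equation (1.2) holds for $\lambda^*=\mu^*dx$. The data, state, control and multiplier are all of class $C^\infty$, and $U=\{d<0\}$. Nevertheless, on typical meshes each closed square in the open disc contains only $\asymp\sqrt{N\log N}$ active nodes, and

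$$J_h^*-J^*=\frac{h^2\log\log(1/h)}{3\pi}\int_\Omega\mu^*\,dx+O(h^2).$$

**Example 2 (a circle).** Let $b=1$. Let $g=d^2+|d|^3-2d|d|^3$ near the circle $\{d=0\}$, and let $g$ be smooth and positive off the circle. Then $\Delta^2g=12\,\mathcal H^1|_{\{d=0\}}+g_0$ with a continuous function $g_0$. For $z=y^*-\alpha g_0$, equation (1.2) holds with $\lambda^*=12\alpha\,\mathcal H^1|_{\{d=0\}}$, and (H) is satisfied. Since $u^*=2$ on the circle, Theorem 4.1 gives, on typical meshes,

$$J_h^*-J^*=\alpha h^2\log\log(1/h)+O(h^2),\qquad\psi_h=-\frac\alpha2h^2\log\log(1/h)+O(h^2).$$

Here $U$ is empty, so Theorem 5.1 does not apply. We have not determined the number of active nodes along a contact curve or near a free boundary.
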